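# Fixed Pricing, Delay and Eviction for Cloud Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abhishek, Kash and Key found that adding a spot market rarely improves on a fixed price for cloud instances, and proposed menus of prices and delays as a better alternative. We determine how far both designs can fall short of optimal when the provider may also evict jobs. As in their model, there are $n$ value classes, waiting costs are linear, and fixed price capacity is unlimited. We assume that jobs are not subsidized, that an evicted job is lost, and that eviction cannot single out long jobs (as with exponential service times).

When the waiting costs of each class are uniform up to the level that exhausts its value, as in their simulations, we find an optimal mechanism. Its offers all have the same expected waiting time and differ only in price and completion probability. Its worst-case advantage over the best fixed price is exactly $2n/(n+1)$. These results extend, with a different exact ratio, to power-law waiting costs. For arbitrary waiting cost distributions, the worst-case advantage of the optimal mechanism over the best eviction-free mechanism is $\Theta(n^{1/3})$.

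## 1 Introduction

A cloud provider that wants to sell a discounted service must make it unattractive to customers who would otherwise pay in full. Abhishek, Kash and Key [1] study a spot market run alongside a fixed *pay as you go* (PAYG) price. Their spot jobs may be preempted, but they always resume and finish, so the discounted service is merely slower. Patient jobs of high value therefore switch to it.

They prove that PAYG alone beats this hybrid whenever every class uses PAYG at the hybrid's optimal price. PAYG also wins in all of their simulations with uniform waiting costs. For the remaining cases they suggest a menu of prices and artificial delays, and they cite discounted preemptible instances as an example of this approach [1, Section 7.2].

This paper asks how far these conclusions can be strengthened. Is PAYG optimal among all mechanisms in the setting of the simulations? Are delay menus close to optimal in general? Both answers are negative once a preempted job may be lost. Delay sorts jobs by waiting cost, whereas a risk of eviction can sort them by value.

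Under the assumptions of Section 2, we make four contributions.

(i) For uniform waiting costs, and more generally for power laws scaled to each class's value, we solve the provider's two-dimensional screening problem. Every mechanism is equivalent, in the average payment and payoff of each class, to at most $n$ offers with the same expected waiting time as PAYG (Theorem 1).

(ii) For the same costs we compute the worst-case ratio of optimal revenue to PAYG revenue exactly. In the uniform case it is $2n/(n+1)$. For any other cost distribution that is common to the classes up to scale, we compute its limit as $n\to\infty$ (Theorem 2).

(iii) For arbitrary waiting costs, the worst-case ratio of optimal revenue to the best eviction-free revenue is $\Theta(n^{1/3})$ (Theorem 3). The lower bound applies at once to PAYG, spot markets, hybrids with reserve prices, and delay menus.

(iv) For the costs in (i), every hybrid market with a positive PAYG price is strictly dominated in both revenue and welfare by a menu of the kind in (i) (Theorem 4).

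### 1.1 Related Work

Later work found advantages for spot markets by changing the model of [1]. Dierks and Seuken [7] use idle capacity that the provider must hold anyway, and Hoy et al. [11] use risk aversion. Afèche [2] shows that artificial delay can raise revenue. Liu et al. [13] study deterministic menus of prices and delays for buyers with our preferences, and prove that $k$ offers beat one price by a tight factor of $k$. Such menus are the benchmark in Theorem 3. Haghpanah and Hartline [9] and Yang [18] give correlation conditions under which degrading a product does not help. Damaged goods [6] and graded reliability [5] are classical ideas, and Babaioff et al. [3] use eviction in welfare-maximizing cloud scheduling.

Closest to Theorem 1 are models with a private participation cost, due to Rochet and Stole [17] and Gonczarowski et al. [8]. The latter show that lotteries can beat a posted price, and give conditions under which they cannot. Their single-buyer model is ours with the waiting time fixed in advance. Here the provider chooses the waiting times, and we prove that equal waiting times are optimal. Our tool, Lemma 2, is a form of the complemented Brunn–Minkowski inequality [12, 14], and we include its short proof.

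Closest to Theorem 3 is the work of Hart and Nisan [10], which builds on Briest et al. [4]. For two correlated goods they show that $m$ lotteries can beat one price by a factor $\Omega(m^{1/7})$, against an upper bound of $m$. We borrow their use of gaps between successive offers and of nested shells of offers. Our matching upper bound must also handle classes that each contain a continuum of types over unboundedly many scales.

To our knowledge, two aspects of this work are new: the exact solution when both waiting time and completion probability are chosen by the provider, and the tight ratios in terms of the number of classes.

## 2 Model

We use the model of [1], with time scaled so that the mean service time is $1$. Class $i$ has value $v_i$ and arrival rate $\lambda_i>0$, where $v_1>\dots>v_n>0$. A job of class $i$ has a waiting cost $c\in[0,v_i]$ per unit time. This cost has cdf $F_i$, with a positive density on $(0,v_i)$. The pair $(v_i,c)$ is the job's private *type*. Arrival and service times are independent of types, service times are not known in advance, and arriving jobs do not observe the state of the system.

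We allow the provider to *evict* a job, which then leaves without its value. Resubmission is treated in Section 7. The *outcome* for a job is a triple $(x,y,m)$: its probability of completion, its expected time in the system (its *waiting time*), and its expected payment. Its payoff is
$$xv_i-cy-m,$$
and balking gives the outcome $(0,0,0)$.

**Assumption 1.** *Every outcome satisfies $m\ge0$ and $y\ge x$.*

The inequality $y\ge x$ is automatic for exponential service times, since a job's expected processing time then equals its completion probability. It also holds for any service distribution if completion is independent of the job's service time.

**Modeling PAYG.** As in [1], PAYG is a $GI/GI/\infty$ system. At price $p$ it offers the outcome $(1,1,p)$, so its optimal revenue per unit time is
$$R^{PAYG}=\max_p\; p\sum_i\lambda_iF_i(v_i-p).$$

**Modeling eviction.** The PAYG servers can deliver any outcome satisfying Assumption 1. The provider holds the job for time $y-x$, then runs it to completion with probability $x$ and evicts it otherwise. We call an outcome of the form $(x,1,p)$ a *tier*.

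We say that waiting costs are *scaled* if $F_i(c)=F(c/v_i)$ for a single cdf $F$ on $[0,1]$. They follow a *power law* if in addition $F(\theta)=\theta^\alpha$ for some $\alpha>0$. The *uniform* case $\alpha=1$ is the main simulation setting of [1].

## 3 Mechanism Design

Any type can imitate any other. By the revelation principle [16], we may therefore identify a mechanism and its equilibrium with a measurable assignment of outcomes to types. Let $M$ be the set of assigned outcomes together with $(0,0,0)$. Each type must weakly prefer its own outcome to every element of $M$. Conversely, any such assignment is implemented by posting the menu $M$.

Let $r_i$ and $\pi_i$ be the average payment and average payoff of class $i$, counting jobs that balk. Revenue is $\sum_i\lambda_ir_i$ and welfare is $\sum_i\lambda_i(r_i+\pi_i)$.

Let $R^*$ be the supremum of revenue over all mechanisms. Let $R^D$ be the supremum over *eviction-free* mechanisms, in which every outcome other than balking has $x=1$. These include PAYG, the spot and hybrid markets of [1] with any number of servers and any reserve price, and all delay menus.

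We break ties in the provider's favor. This is harmless for the finite menus that we construct. If all prices are multiplied by $1-\epsilon$, no job moves to an offer that was originally cheaper, so a $1-\epsilon$ fraction of the revenue is retained under any tie-breaking.

## 4 Tier Menu Analysis

### 4.1 Separating the classes

The hybrid market suffers because some high value jobs always move to the spot market [1, Section 5]. A tier avoids this, since the comparison between two tiers does not depend on $c$.

**Proposition 1.** *Let the $F_i$ be arbitrary, and let the PAYG price satisfy $v_j>p\ge v_{j+1}$ for some $j<n$. One can add a tier that attracts no job of classes $1,\dots,j$ and earns positive revenue from every other class.*

*Proof.* Offer $(x,1,p')$ with $x=1-p/v_j$ and $0<p'<xv_n$. For $i\le j$ we have $xv_i-p'<v_i-p$, so the tier is strictly worse than PAYG. For $i>j$, PAYG gives no positive payoff, and all jobs with $c<xv_i-p'$ buy the tier. ∎

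Thus a PAYG price that excludes a class is never optimal among all mechanisms.

To describe larger menus, put
$$z_0=0,\qquad z_i=1/v_i,\qquad \Delta_i=z_i-z_{i-1}>0.$$
Given prices $p_1\ge\dots\ge p_n\ge0$, define cutoffs
$$t_0=1,\qquad t_i=t_{i-1}-\Delta_ip_i .$$
Call the prices *admissible* if $t_n\ge0$.

**Lemma 1.** *For admissible prices, let $x_i=t_i+z_ip_i$. Then $x_1=1$ and all $x_i\in[0,1]$. If the tiers $(x_i,1,p_i)$ are posted, it is optimal for a class $i$ job to buy tier $i$ when $c<t_iv_i$ and to balk otherwise.*

*Proof.* The piecewise linear function through $(z_0,t_0),\dots,(z_n,t_n)$ is convex, and its $i$th piece lies on the line $z\mapsto x_i-zp_i$. Hence $x_i-z_jp_i\le t_j$ for all $j$, with equality for $j\in\{i-1,i\}$. Taking $j=0$ gives $x_i\le1$ and $x_1=1$, and clearly $x_i\ge0$. A class $j$ job gets $v_j(x_i-z_jp_i)-c\le v_jt_j-c$ from tier $i$, with equality when $i=j$. ∎

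### 4.2 The optimal mechanism for power-law costs

Suppose that costs are scaled, and fix a mechanism. For $z,\theta\ge0$ define
$$G(z,\theta)=\sup_{(x,y,m)\in M}(x-\theta y-zm),\qquad A(z)=\int_0^1G(z,\theta)\,dF(\theta).$$
By Assumption 1, $0\le G(z,\theta)\le[1-\theta]^+$. The type $(v_i,\theta v_i)$ has payoff $v_iG(z_i,\theta)$, so $\pi_i=v_iA(z_i)$.

If this type pays $m$, its own outcome shows that $G(z,\theta)\ge G(z_i,\theta)-(z-z_i)m$. Integrating over $\theta$ gives
$$A(z)\ge A(z_i)-(z-z_i)r_i\qquad\text{for all }z\ge0. \tag{1}$$

The function $A$ is always convex. For power laws a stronger property holds.

**Lemma 2.** *If $F(\theta)=\theta^\alpha$, then $a(z)=\big((\alpha+1)A(z)\big)^{1/(\alpha+1)}$ is convex and takes values in $[0,1]$.*

*Proof.* For $s>0$ let
$$b_s(z)=\sup_{(x,y,m)\in M}\frac{x-zm}{y+s}.$$
This is convex in $z$, and $0\le b_s(z)\le1/(1+s)$ by Assumption 1. Moreover, $G(z,\theta)>s\theta$ if and only if $\theta<b_s(z)$. So for $\theta>0$,
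$$G(z,\theta)=\theta\int_0^\infty\mathbf 1\{\theta<b_s(z)\}\,ds. \tag{2}$$
Integrating against $\alpha\theta^{\alpha-1}d\theta$ and exchanging the integrals gives
$$a(z)=\Big(\alpha\int_0^\infty b_s(z)^{\alpha+1}\,ds\Big)^{1/(\alpha+1)}. \tag{3}$$
This is an $L^{\alpha+1}$ norm of nonnegative functions that are convex in $z$, so it is convex by Minkowski's inequality. The bound $b_s\le1/(1+s)$ gives $a\le1$. ∎

**Theorem 1.** *Suppose that waiting costs follow a power law with exponent $\alpha$. For every mechanism the following hold.*

*(i) Some menu of at most $n$ tiers gives every class the same $r_i$ and the same $\pi_i$.*

*(ii) For some admissible prices, the menu of Lemma 1 gives every class an average payment of at least $r_i$ and an average payoff of at least $\pi_i$.*

*Consequently, PAYG together with at most $n-1$ further tiers is optimal, and*
$$R^*=\max_{p\ \mathrm{admissible}}\ \sum_i\lambda_i\,p_i\,t_i^\alpha .$$

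*Proof.* Let $a_i=a(z_i)$. Since $a$ is convex and $z_i>0$, it has finite one-sided derivatives at $z_i$. Since $A=a^{\alpha+1}/(\alpha+1)$, inequality (1) gives
$$a_i^\alpha\,a'_-(z_i)\le-r_i\le a_i^\alpha\,a'_+(z_i).$$
If $a_i>0$, set $p_i=r_i/a_i^\alpha$. If $a_i=0$, then $r_i=0$, and we set $p_i=0$. In both cases $r_i=p_ia_i^\alpha$, and $-p_i$ is a subgradient of $a$ at $z_i$. With $\hat x_i=a_i+z_ip_i$, this says that
$$\hat x_i-zp_i\le a(z)\quad\text{for all }z\ge0,\text{ with equality at }z=z_i. \tag{4}$$

Taking $z=0$ shows that $\hat x_i\le1$, so $(\hat x_i,1,p_i)$ is a tier. Post these $n$ tiers. By (4), tier $i$ is a best tier for the type $(v_i,\theta v_i)$ and gives it the payoff $v_i(a_i-\theta)$. This type buys when $\theta<a_i$. Class $i$ therefore has average payment $p_ia_i^\alpha=r_i$ and average payoff $v_ia_i^{\alpha+1}/(\alpha+1)=\pi_i$. This proves (i).

Subgradients of a convex function are monotone, so $p_1\ge\dots\ge p_n\ge0$. Let $t_i$ be the cutoffs for these prices. Taking $z=z_{i-1}$ in (4) gives $a(z_{i-1})-a(z_i)\ge\Delta_ip_i=t_{i-1}-t_i$. Hence
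$$t_n-a_n\ge\dots\ge t_1-a_1=1-\hat x_1\ge0. \tag{5}$$
The prices are therefore admissible. The menu of Lemma 1 gives class $i$ the average payment $p_it_i^\alpha\ge r_i$ and the average payoff $v_it_i^{\alpha+1}/(\alpha+1)\ge\pi_i$. This proves (ii). The maximum in the formula for $R^*$ is attained because the admissible prices form a compact set. ∎

The replacement in (i) changes which jobs are served, so it is not an instance of revenue equivalence. It preserves only the class averages. Lemma 2 is what guarantees that no class then prefers another class's tier.

## 5 Revenue Comparisons

We first compare the optimal mechanism with PAYG. For scaled costs with shape $F$, let $\Gamma_n(F)$ be the supremum of $R^*/R^{PAYG}$ over all values and arrival rates of $n$ classes. Set $S_0=0$ and
$$S_n=\max_{1=t_0\ge t_1\ge\dots\ge t_n\ge0}\ \sum_{i=1}^n(t_{i-1}-t_i)F(t_i).$$
This is the largest area of an $n$-step staircase under the graph of $F$.

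**Theorem 2.** *Suppose that waiting costs are scaled.*

*(i) For every $F$,*
$$\frac{S_n}{S_1}\le\Gamma_n(F)\le\frac1{S_1}\int_0^1F(t)\,dt,$$
*and $\Gamma_n(F)$ converges to the upper bound as $n\to\infty$.*

*(ii) If $F(\theta)=\theta^\alpha$, then $S_1=\alpha^\alpha/(\alpha+1)^{\alpha+1}$ and*
$$\Gamma_n(F)=\frac{S_n}{S_1}=(1-S_{n-1})^{-\alpha}.$$
*In particular, for uniform waiting costs,*
$$\Gamma_n=\frac{2n}{n+1}.$$

*Proof.* **Lower bound.** Fix $1=t_0>t_1>\dots>t_n>0$ and a large $H$. Take $v_i=H^{-i}$, $\lambda_i=\Delta_i$ and $p_i=(t_{i-1}-t_i)/\Delta_i$. Since $\Delta_{i+1}/\Delta_i\ge H-1$, these prices are decreasing for large $H$, and so they are admissible. By Lemma 1 they earn $\sum_i(t_{i-1}-t_i)F(t_i)$.

Now consider a PAYG price $p<v_1$, and let $j$ be the largest index with $pz_j<1$. Class $j$ contributes at most $pz_jF(1-pz_j)\le S_1$. The earlier classes together contribute at most $pz_{j-1}\le1/H$, and the later classes contribute nothing. So $R^{PAYG}\le S_1+1/H$. Letting $H\to\infty$ and taking the supremum over the $t_i$ gives $\Gamma_n\ge S_n/S_1$.

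**Upper bounds.** Take any values and rates. Let $\Lambda_i=\lambda_1+\dots+\lambda_i$ and $B=\max_iv_i\Lambda_i$, with the maximum attained at $j$. The PAYG price $(1-t)v_j$ attracts at least a fraction $F(t)$ of each class $i\le j$. Hence $R^{PAYG}\ge BS_1$.

In any mechanism, (1) implies $r_1\ge\dots\ge r_n\ge0$. Put $r_{n+1}=0$. Summing by parts and using $\Lambda_i\le Bz_i$,
$$\sum_i\lambda_ir_i=\sum_i\Lambda_i(r_i-r_{i+1})\le B\sum_iz_i(r_i-r_{i+1})=B\sum_i\Delta_ir_i. \tag{6}$$
By (1), $\Delta_ir_i\le A(z_{i-1})-A(z_i)$. So the last sum is at most
$$A(0)\le\int_0^1(1-\theta)\,dF(\theta)=\int_0^1F(t)\,dt.$$
Since $S_n$ converges to this integral, (i) follows.

For a power law, apply (6) to the optimal menu of Theorem 1. There $\Delta_ir_i=(t_{i-1}-t_i)t_i^\alpha$, so $R^*\le BS_n$. Hence $\Gamma_n=S_n/S_1$.

**Evaluation.** Fixing $t_1=t$ and rescaling the remaining steps gives
$$S_n=\max_{t\in[0,1]}\big[(1-t)t^\alpha+t^{\alpha+1}S_{n-1}\big].$$
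The maximizer is $t=\alpha/\big((\alpha+1)(1-S_{n-1})\big)$, which is at most $1$ because $S_{n-1}\le1/(\alpha+1)$. This gives the stated value of $S_1$ and the recursion $S_n=S_1(1-S_{n-1})^{-\alpha}$. For $\alpha=1$, induction gives $S_n=n/(2n+2)$. ∎

With two classes and uniform costs, where the simulations of [1] found no gain from a spot market, one extra tier can thus raise revenue by up to a third.

The gain does not require extreme parameters. Figure 2 of [1] has $v_1\approx10.51$, $v_2\approx1.88$, $\lambda_1\approx0.76$ and $\lambda_2\approx1.23$. There $R^{PAYG}=\lambda_1v_1/4\approx1.99$, and the hybrid earns less. Lemma 1 with $t_1=0.55$ and $t_2=0.275$ gives PAYG at a price of about $4.73$, plus a tier with completion probability about $0.61$ at a price of about $0.63$. This menu earns about $2.18$, an increase of more than $9\%$.

We now drop all restrictions on the $F_i$, and strengthen the benchmark from PAYG to the best eviction-free mechanism.

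**Theorem 3.** *The following hold for every $n$.*

*(i) Every instance with $n$ classes satisfies $R^*\le121\,n^{1/3}R^D$.*

*(ii) Some instance with $n$ classes has $R^*\ge n^{1/3}/32$, while every eviction-free mechanism and every menu of tiers earns at most $9$.*

*In particular, the supremum of $R^*/R^D$ over instances with $n$ classes is $\Theta(n^{1/3})$.*

The proof is in Appendix A, and we have not optimized the constants. Part (ii) rules out a constant-factor guarantee for every eviction-free design. It also shows that Theorem 1 fails, even approximately, without a distributional assumption.

## 6 Welfare Analysis

A theory of the tradeoff between revenue and welfare is posed as an open question in [1, Section 6]. For power-law costs, Theorem 1(ii) determines the efficient frontier over all mechanisms. Every attainable pair of revenue and welfare is weakly dominated by one of the form
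$$R=\sum_i\lambda_ip_it_i^\alpha,\qquad W=R+\sum_i\lambda_iv_i\frac{t_i^{\alpha+1}}{\alpha+1},$$
with admissible prices. By Proposition 1, PAYG lies strictly inside this frontier whenever it excludes a class. The next theorem shows that the hybrid market also lies strictly inside it.

**Theorem 4.** *Suppose that waiting costs follow a power law. Consider a mechanism with positive revenue in which a positive fraction of class 1 jobs has waiting time $y>1$. Then some menu of at most $n$ tiers has strictly higher revenue and gives every class a strictly higher average payoff.*

In the hybrid market with any positive PAYG price, class 1 has a positive cutoff, and jobs below it have $y>1$ [1, Theorem 2 and Lemma 4]. So the theorem applies to that market for any number of spot servers.

*Proof.* We use the notation from the proof of Theorem 1. It suffices to show that $\hat x_1<1$. Then (5) gives $t_i>a_i$ for every $i$, so the menu of Theorem 1(ii) strictly raises every $\pi_i$ and every positive $r_i$.

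Suppose instead that $\hat x_1=1$. By (4) and convexity, $a(0)=1$ and $a$ is affine on $[0,z_1]$. Since $b_s(0)\le1/(1+s)$, equation (3) forces $b_s(0)=1/(1+s)$ for almost every $s$.

Because $a$ is affine on $[0,z_1]$, Minkowski's inequality is tight for the functions $s\mapsto b_s(0)$ and $s\mapsto b_s(z_1)$. As $\alpha+1>1$, they are proportional, so $b_s(z_1)=a_1/(1+s)$ for almost every $s$. By (2),
$$G(z_1,\theta)=[a_1-\theta]^+\qquad\text{for }\theta>0.$$
If the type $(v_1,\theta v_1)$ has waiting time $y$, then $-y$ is a subgradient of $G(z_1,\cdot)$ at $\theta$. Hence $y\in\{0,1\}$ for almost every $\theta$, a contradiction. ∎

## 7 Relaxing Model Assumptions

We assumed that an evicted job is lost. Suppose instead that after each eviction the job is still needed with probability $\beta$, independently, and may then be resubmitted. Against a finite posted menu, its optimal payoff $J$ solves
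$$J=\max\Big\{0,\ \max_{(x,y,m)}\big[xv-cy-m+\beta(1-x)J\big]\Big\}.$$
It is thus optimal to balk or to repeat a single offer. Repeating $(x,y,m)$ produces the overall outcome $(x,y,m)/(1-\beta+\beta x)$.

If $\beta<1$, the provider can produce any target outcome $(x,y,m)$ by posting $\kappa\cdot(x,y,m)$ with $\kappa=(1-\beta)/(1-\beta x)$, because $1-\beta+\beta\kappa x=\kappa$. All our menus can therefore be reproduced. Our upper bounds are unaffected, since overall outcomes still satisfy Assumption 1. So Theorems 1–4 hold for every known, common $\beta<1$, although the menus require many short attempts when $\beta$ is near $1$.

If $\beta=1$, an offer with $x>0$ becomes the delay offer $(1,y/x,m/x)$, and a posted menu earns at most $R^D$. The analogy in [1] between preemptible instances and delay menus is exact in this case. Our gains over $R^D$ require that eviction carry some risk of losing the job.

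## 8 Discussion and Future Work

The evidence for fixed pricing in [1] compares it only with mechanisms that degrade service through delay. Against all mechanisms, a fixed price guarantees exactly a fraction $(n+1)/(2n)$ of the optimal revenue under uniform waiting costs. For general costs, the best eviction-free design guarantees only a fraction $\Theta(n^{-1/3})$.

Two questions remain open. The first is the exact value of $\Gamma_n(F)$ for finite $n$ when $F$ is not a power law. The second is how the optimal mechanism changes when PAYG capacity is scarce or costly.

## Appendix A Proof of Theorem 3

We ignore the null set of types with $c\in\{0,v\}$. Describe a type $(v,c)$ by $u=v-c>0$ and $\phi=c/u>0$. For an outcome $(x,y,m)$, put $d=y-x\ge0$ and define its *line* $L(\phi)=x-\phi d$. The payoff is then $uL(\phi)-m$.

We begin with two lemmas. The first adapts the gap argument of [10].

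**Lemma 3.** *Fix a mechanism and types $(u_j,\phi_j)$, $j=1,\dots,N$, with $2^{\sigma_j}\le u_j<2^{\sigma_j+1}$ for integers $\sigma_1<\dots<\sigma_N$. Let $L_j$ and $m_j$ be their lines and payments. Put*
$$h_0=0,\qquad h_j=\max(h_{j-1},L_j),\qquad g_j=h_j(\phi_j)-h_{j-1}(\phi_j).$$
*Then $\sum_j2^{-\sigma_j}m_j\le4\sum_jg_j$.*

*Proof.* Let $L_0=0$ and $m_0=0$ represent balking. Choose $l<j$ with $L_l(\phi_j)=h_{j-1}(\phi_j)$. Type $j$ does not prefer outcome $l$, so $m_j\le m_l+u_jg_j$. By induction, $m_j\le\sum_{l\le j}u_lg_l$. Therefore
$$\sum_j2^{-\sigma_j}m_j\le\sum_lu_lg_l\sum_{j\ge l}2^{-\sigma_j}\le\sum_lu_lg_l\,2^{1-\sigma_l}\le4\sum_lg_l.\qquad∎$$

**Lemma 4.** *Let $h_0\le\dots\le h_N$ be convex piecewise linear functions on $[\frac12,\frac52]$, all with values in one interval of length $X$. If $\phi_1,\dots,\phi_N\in[1,2]$ and $g_j=h_j(\phi_j)-h_{j-1}(\phi_j)$, then $\sum_jg_j\le2XN^{1/3}$.*

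*Proof.* The case $X=0$ is trivial, so normalize the interval to $[0,1]$. Replace each $h_j$ by $\max(h_j,\omega)$, where $\omega(\phi)=\max(2-2\phi,\,0,\,2\phi-4)$. This changes nothing on $[1,2]$ and makes every $h_j$ equal to $1$ at both endpoints.

The differences $e_j=h_j-h_{j-1}$ are nonnegative and vanish at the endpoints, and $\sum_j\int e_j\le2$. Integration by parts and the convexity of $h_j$ give
$$\int(h_{j-1}')^2-\int(h_j')^2=\int(e_j')^2+2\int e_j\,dh_j'\ \ge\ \int(e_j')^2 .$$
The same calculation for the pair $\omega\le h_0$ gives $\int(h_0')^2\le\int(\omega')^2=4$. Hence $\sum_j\int(e_j')^2\le4$.

The function $e_j^{3/2}$ vanishes at both endpoints and equals $g_j^{3/2}$ at $\phi_j$. Its total variation is thus at least $2g_j^{3/2}$, so $g_j^{3/2}\le\frac34\int e_j^{1/2}|e_j'|$. By the Cauchy–Schwarz inequality,
$$\sum_jg_j^{3/2}\le\frac34\Big(\sum_j\int e_j\Big)^{1/2}\Big(\sum_j\int(e_j')^2\Big)^{1/2}\le\sqrt8 .$$
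Hölder's inequality now gives $\sum_jg_j\le N^{1/3}(\sqrt8)^{2/3}=2N^{1/3}$. ∎

### Proof of part (i)

Fix a mechanism. For integers $\sigma$ and $\tau$, the *cell* $Q=(\sigma,\tau)$ consists of the types with $2^\sigma\le u<2^{\sigma+1}$ and $2^\tau\le\phi<2^{\tau+1}$. Its *weight* $w(Q)$ is $2^\sigma$ times the arrival rate of these types. If $w(Q)>0$, let $\rho(Q)$ be $2^{-\sigma}$ times their average payment.

Revenue equals $\sum_Qw(Q)\rho(Q)$. All terms are nonnegative, so it suffices to bound this sum over an arbitrary finite set of cells of positive weight. Order these cells by
$$(\sigma,\tau)\prec(\sigma',\tau')\quad\text{if }\sigma\le\sigma'\text{ and }\tau<\tau'.$$

**Step 1: Every chain has weight at most $4R^D$.**

Keep the cells of the chain with even $\tau$, or those with odd $\tau$, whichever have more weight. List them in increasing order as $(\sigma_j,\tau_j)$. Post the delay menu whose $j$th offer has $x=1$, $d_j=2^{-\tau_j-2}$ and price $2^{\sigma_j-1}$.

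A job in cell $j$ has $\phi d_j<1/2$, so offer $j$ gives it a positive payoff. For $l<j$ we have $\tau_j\ge\tau_l+2$, so $\phi d_l\ge1$ and offer $l$ gives it a negative payoff. The job therefore buys an offer of index at least $j$, and pays at least $2^{\sigma_j-1}$. The menu earns at least half the retained weight, which is at least a quarter of the weight of the chain.

**Step 2: Every antichain satisfies $\sum_Q\rho(Q)\le24(2n)^{1/3}$.**

Distinct cells with the same $\sigma$ are comparable. So an antichain can be listed with $\sigma_1<\dots<\sigma_N$, and then $\tau_1\ge\dots\ge\tau_N$. In each cell choose a type that pays at least the cell's average. Lemma 3 gives $\sum_Q\rho(Q)\le4\sum_jg_j$. The functions $h_j$ of that lemma are convex, piecewise linear and nonincreasing, with values in $[0,1]$.

For each $\tau$ that occurs, the indices with $\tau_j=\tau$ form a block $\{j^-+1,\dots,j^+\}$. This block has at most $2n$ elements. Indeed, as $\phi$ ranges over $[2^\tau,2^{\tau+1})$, the quantity $u=v_i/(1+\phi)$ varies by a factor less than $2$. So each class meets at most two cells with this $\tau$.

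On $[2^{\tau-1},2^{\tau+2}]$, the functions $h_{j^-},\dots,h_{j^+}$ take values in the interval
$$I_\tau=\big[h_{j^-}(2^{\tau+2}),\ h_{j^+}(2^{\tau-1})\big]\subseteq[0,1].$$
After rescaling $\phi$ by $2^\tau$, Lemma 4 bounds the sum of $g_j$ over the block by $2|I_\tau|(2n)^{1/3}$.

If $\tau'\le\tau-3$, the block of $\tau'$ comes later in the list and $2^{\tau'+2}\le2^{\tau-1}$. Since $h_j(\phi)$ is nondecreasing in $j$ and nonincreasing in $\phi$, the left endpoint of $I_{\tau'}$ is at least the right endpoint of $I_\tau$. Treating each residue of $\tau$ modulo $3$ separately gives $\sum_\tau|I_\tau|\le3$. Hence $\sum_jg_j\le6(2n)^{1/3}$, which proves the claim.

**Step 3: Decomposition into antichains.**

We use a weighted form of Mirsky's argument [15]. Let $T(Q)$ be the largest weight of a chain with top element $Q$, and assign to $Q$ the interval $(T(Q)-w(Q),\,T(Q)]$. By Step 1, this interval lies in $(0,4R^D]$.

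If $Q\prec Q'$, then $T(Q')-w(Q')\ge T(Q)$, so their intervals are disjoint. The cells whose intervals contain a given point $\xi$ therefore form an antichain $\mathcal A_\xi$. By Step 2,
$$\sum_Qw(Q)\rho(Q)=\int_0^{4R^D}\sum_{Q\in\mathcal A_\xi}\rho(Q)\,d\xi\le96(2n)^{1/3}R^D\le121\,n^{1/3}R^D.\qquad∎$$

### Proof of part (ii)

**Step 1: The offers.**

Let $K=\lceil n^{1/3}\rceil$ and $\delta=1/(4K^2)$. Let $(k_j,q_j)$, for $j=1,\dots,n$, be the first $n$ elements of $\{1,\dots,K^2\}\times\{1,\dots,K\}$ in lexicographic order. Put $\psi_j=1+q_j/K\in(1,2]$ and
$$L_j(\phi)=\frac{(2-\phi)^2-(\phi-\psi_j)^2}{4}+k_j\delta .$$
This is the line of a feasible outcome, with
$$x_j=\frac{4-\psi_j^2}{4}+k_j\delta\in[0,1],\qquad d_j=\frac{2-\psi_j}{2}\ge0.$$
With $L_0=0$, we have
$$L_j(\psi_j)-L_l(\psi_j)\ge\delta\qquad\text{for }0\le l<j. \tag{7}$$
For $l=0$ this holds because $k_j\ge1$. For $l\ge1$ the difference equals $(k_j-k_l)\delta+(\psi_j-\psi_l)^2/4$. Either $k_j>k_l$, or $k_j=k_l$ and $\psi_j-\psi_l\ge1/K$, and (7) follows in both cases.

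**Step 2: The instance.**

Here we number the classes by increasing value. Class $j$ has value $v_j=2^j(1+\psi_j)\in(2\cdot2^j,\,3\cdot2^j]$, so the values are distinct.

At $c=2^j\psi_j$ this class has $u=2^j$ and $\phi=\psi_j$. By (7) and continuity, there is an interval $C_j$ of slightly smaller waiting costs on which
$$2^j\le u<2^{j+1},\qquad 1\le\phi\le2,\qquad L_j(\phi)-L_l(\phi)>\delta/2\ \text{ for all }0\le l<j .$$
Class $j$ consists of *main* jobs, which arrive at rate $2^{-j}$ with costs uniform on $C_j$, and *background* jobs, which arrive at rate $2^{-j}/(3n)$ with costs uniform on $[0,v_j]$. The background jobs make the density positive. No job pays more than its value, so they contribute at most $1$ to the revenue of any mechanism.

**Step 3: The optimal revenue.**

Post the offer with line $L_j$ at price $2^j\delta/2$, for each $j$. A main job of class $j$ strictly prefers offer $j$ to balking and to every earlier offer. Later offers cost more, so it pays at least $2^j\delta/2$. Since $K\le2n^{1/3}$,
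$$R^*\ge\frac{n\delta}2=\frac n{8K^2}\ge\frac{n^{1/3}}{32}.$$

**Step 4: Eviction-free mechanisms and tier menus.**

Given a mechanism, choose in each class a main type that pays at least the average of that class's main jobs. By Lemma 3, the revenue from main jobs is at most $4\sum_jg_j$.

In an eviction-free mechanism every line is $0$ or has the form $1-\phi d$. So for $\phi\ge1$ we can write $h_j(\phi)=[1-\phi D_j]^+$ with $1=D_0\ge D_1\ge\dots\ge D_n\ge0$. Since $\phi_j\le2$, we get $g_j\le2(D_{j-1}-D_j)$, and hence $\sum_jg_j\le2$.

In a tier menu every line is $0$ or has the form $1-(1+\phi)d$. So for $\phi\ge1$ we can write $h_j(\phi)=[1-(1+\phi)D_j]^+$ with $\frac12=D_0\ge\dots\ge D_n\ge0$. Then $g_j\le3(D_{j-1}-D_j)$, and hence $\sum_jg_j\le3/2$.

In both cases the total revenue is at most $8+1=9$. ∎
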